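# Revisiting Stability: Convex Shuffling Beyond Lipschitz Smoothness Needs Warm-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

On a convex $\ell$-smooth function, gradient descent can use a stepsize determined by the initial gradient alone, however fast $\ell$ grows. Existing guarantees for shuffling-type methods require a sub-quadratic $\ell$, together with a variance bound or a bound on component gradients over a whole sublevel set. We ask whether shuffling can match gradient descent without these conditions. We prove that it converges for every $\ell$ and every shuffling scheme, with no variance assumption. However, it cannot start with the stepsize of gradient descent. Even when the components share a minimizer, the largest safe constant stepsize is, up to logarithms, the mean of $1/\ell$ over an interval of length of order $\sqrt D$, where $D$ is the initial distance. For $\ell(u)=1+u^p$ with $p>1$, every non-increasing schedule needs $\Omega(D^{5/2}/\epsilon)$ epochs. A linear warm-up needs $\widetilde{\mathcal O}(D^2/\epsilon)$, the rate of gradient descent.

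## 1 Introduction

Most implementations of stochastic gradient methods pass through the data in a permuted order. Their theory usually assumes Lipschitz gradients, which excludes high-order polynomials, exponentials and barriers. A broader condition is $\ell$-smoothness, under which the Hessian norm is at most $\ell(\|\nabla F\|)$ for a non-decreasing function $\ell$ (Li et al., 2023).

He et al. (2025) analyzed shuffling under this condition for sub-quadratic $\ell$. Their convex results assume a global variance bound, or involve the largest component gradient on the initial sublevel set. They point out that this last quantity may be very large and is hard to verify.

Gradient descent (GD) needs none of this. On a convex function its gradient norm does not increase, so one bound at the starting point controls the whole run. Shuffling, in contrast, moves along component gradients, and these can grow while their sum shrinks. This leads to our question: *on convex $\ell$-smooth problems, can shuffling take the steps that GD takes, and if not, which steps can it take?*

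We study the problem

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{P}$$

with convex components $f_i$. Let $G$ bound the initial gradient norm of $F$, and let $D$ bound the initial distance to a minimizer. Our contributions are as follows.

- We prove convergence for every $\ell$, with explicit stepsizes and no variance assumption. To leading order in the accuracy $\epsilon$, random reshuffling needs $\mathcal O(\sqrt n\,\epsilon^{-3/2})$ gradient evaluations and an arbitrary scheme needs $\mathcal O(n\epsilon^{-3/2})$. The failure probability enters only through a logarithm in a lower-order term.
- We determine the stability threshold when the components share a minimizer. For fixed $\ell$ and $G$, it is, up to logarithms,
$$\bar\eta=\frac1S\int_0^S\frac{du}{\ell(u)},\qquad S=\sqrt{\ell(0)GD}.\tag{1}$$
- We show that warm-up closes the gap to GD. For $\ell(u)=1+u^p$ with $p>0$, $G=1$, a shared minimizer, $\epsilon\le1$ and large $D$, the worst-case numbers of epochs are as follows.

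| Method | Epochs |
|---|---|
| GD, constant stepsize (Li et al., 2023) | $\mathcal O(D^2/\epsilon)$ |
| Shuffling, best non-increasing schedule | $\widetilde\Theta\big(D^{2+\min\{p,1\}/2}/\epsilon\big)$ |
| Shuffling, linear warm-up | $\widetilde{\mathcal O}(D^2/\epsilon)$ |

When $p\le1$ and the schedule is not constant, the lower bound concerns runs that stay within distance $2D$ of the minimizer. In all other cases it is unconditional.

## 2 Preliminaries

### 2.1 Shuffling-Type Gradient Algorithm

For convex Lipschitz-smooth components, Mishchenko et al. (2020) and Nguyen et al. (2021) obtained the leading term $\mathcal O(\sqrt n\,\epsilon^{-3/2})$ for random reshuffling. Liu and Zhou (2024) proved last-iterate bounds. Liu (2026) showed that random reshuffling tolerates per-component steps of the order of the inverse smoothness constant. The stability conditions in these works do not involve $D$.

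The closest work to ours is He et al. (2025). For $\ell$ of degree $p<2$, their Theorem 4.11 gives $\mathcal O(n^{(p+1)/2}\epsilon^{-3/2})$ for random reshuffling under a variance bound, with polynomial dependence on the inverse failure probability. Their Theorem 4.12 covers arbitrary schemes through the sublevel-set constant mentioned above. Demidovich et al. (2024) treat the case $p=1$ for modified methods that clip once per epoch.

### 2.2 Counterexamples

**Example 1.** Several standard convex functions need quadratic or faster growth of $\ell$. For $-\ln x$, $-\sqrt x$ and $x\ln x$ one can take $\ell(u)=1+u^2$, $1+2u^3$ and $e^{1+u}$, respectively.

**Example 2.** Component gradients can be small at both ends of a run and large in the middle. Consider

$$f_\pm(x,y,z)=\tfrac12(\theta x\pm y)_+^2+\tfrac{\theta^2}2(x-z)^2+h(\pm y),\qquad\theta=D^{-1/2},$$

where $h$ vanishes on the negative axis and rises steeply on the positive axis. Both gradients have norm $\mathcal O(1)$ at the starting point $(0,0,D)$, and both vanish at the origin. On the way, $x$ grows to order $D$, and the components exert opposite forces of order $\sqrt D$ on $y$. Under GD these forces cancel and $y$ stays at zero. Shuffling applies them one at a time, which pushes the iterate into the steep part of $h$.

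### 2.3 Relaxation of Lipschitz Smoothness

We use the following form of the condition of Li et al. (2023). It extends the $(L_0,L_1)$-smoothness of Zhang et al. (2020).

**Definition 2.1.** Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing. A differentiable function $\varphi$ is *$\ell$-smooth* if the following holds for all $w\in\operatorname{dom}\varphi$ and $C>0$. With $M=\ell(\|\nabla\varphi(w)\|+C)$, the open ball of radius $C/M$ about $w$ lies in $\operatorname{dom}\varphi$, and $\nabla\varphi$ is $M$-Lipschitz on it.

For convex $F$, Li et al. (2023) show that GD with stepsize $1/\ell(2G)$ needs $\mathcal O(\ell(2G)D^2/\epsilon)$ iterations. Tyurin (2024) analyzes GD with adaptive stepsizes given by a local mean of $1/\ell$.

Warm-up has been justified under curvature bounds that grow with the loss (Alimisis et al., 2025; Riabinin et al., 2026) and under generalized Lipschitz conditions (Kovalev and Malinovsky, 2026). Topollai and Choromanska (2026) relate it to sampling noise in a quadratic model. Our separation holds on a class where GD attains its usual rate with no warm-up.

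## 3 Algorithm

We analyze the plain shuffling method, without clipping or normalization. It is Algorithm 1 of He et al. (2025), except that the stepsizes are allowed to increase.

> **Algorithm 1.** Choose $w_0\in\operatorname{dom}F$. For $t=1,\dots,T$:
>
> 1. Choose a permutation $\pi^{(t)}$ of $[n]$ and a stepsize $\eta_t>0$. Set $w^{(t)}_0=w_{t-1}$.
> 2. For $j=1,\dots,n$, set $w^{(t)}_j=w^{(t)}_{j-1}-\frac{\eta_t}{n}\nabla f_{\pi^{(t)}_j}(w^{(t)}_{j-1})$.
> 3. Set $w_t=w^{(t)}_n$.

Under *random reshuffling* the permutations are independent and uniform. An *arbitrary scheme* may choose them in any way, even adversarially. A run *breaks down* if it requests the gradient of a component outside that component's domain. We write $\tau_t=\eta_1+\dots+\eta_t$ and $\Delta_t=F(w_t)-\min F$.

## 4 Convergence Analysis

### 4.1 Main Results

**Assumption 4.1.** We have $n\ge2$, and $\Omega=\operatorname{dom}F$ is open and convex. Each $f_i$ is convex and differentiable on $\Omega$, and $F$ has a minimizer $w_*\in\Omega$.

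**Assumption 4.2.** $F$ is $\ell$-smooth, with no restriction on the growth of $\ell$.

Fix positive numbers $G\ge\|\nabla F(w_0)\|$ and $D\ge\|w_0-w_*\|$, and let $\sigma_*^2=\frac1n\sum_i\|\nabla f_i(w_*)\|^2$. A free parameter $V\ge G$ sets how large the gradient may become; the basic choice is $V=G$. Define

$$L=\ell(4G),\quad\Lambda=\ell(6V),\quad U=V+\sigma_*+\sqrt{LGD},\quad\lambda=\log_2\frac{nU}{G},\quad\beta=\frac{10^{-4}\,V}{\Lambda\lambda^2}.$$

Finally, put $G_0=G$, $G_t=\min\{G,4D/\tau_t\}$ for $t\ge1$, and

$$U_t=V+\sigma_*+\sqrt{LG_tD}.$$

We will show that $U_t$ controls the cancelling component forces after $t$ epochs.

#### 4.1.1 Non-strongly Convex Case

Proofs for this part are in Appendices A.1 and A.2.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and let $\delta\in(0,1)$. Set $N=T$ for an arbitrary scheme and $N=T/n+\ln(1/\delta)$ for random reshuffling. Suppose that the stepsizes are deterministic and satisfy*

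$$\eta_t\le\eta_{t+1}\le2\eta_t\quad(t<T),\qquad\eta_tU_{t-1}\le\beta\quad(t\le T),\tag{2}$$

*and that $12\Lambda\sigma_*^2N\eta_T^3\le D^2$. Then all inner iterates lie in $\Omega$, and*

$$\max_{t\le T}\|\nabla F(w_t)\|\le3V,\qquad\max_{t\le T}\|w_t-w_*\|\le2D,\qquad\frac1{\tau_T}\sum_{t=1}^T\eta_t\Delta_t\le\frac{4D^2}{\tau_T}.$$

*This holds surely for an arbitrary scheme, and with probability at least $1-\delta$ for random reshuffling.*

The last bound applies to the best iterate and, by convexity, to the weighted average. To state complexities, let

$$T_\sigma=\frac{\sqrt\Lambda\,\sigma_*D^2}{\epsilon^{3/2}}\quad\text{or}\quad T_\sigma=\frac{\sqrt\Lambda\,\sigma_*D^2}{\sqrt n\,\epsilon^{3/2}}+\frac{(\Lambda\sigma_*^2D^4\ln(1/\delta))^{1/3}}{\epsilon}$$

for an arbitrary scheme and for random reshuffling, respectively. Let $\eta_\sigma=(D^2/(12\Lambda\sigma_*^2N))^{1/3}$, with $\eta_\sigma=\infty$ if $\sigma_*=0$.

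**Corollary 4.4.** *Let Assumptions 4.1 and 4.2 hold.*

*(a) Theorem 4.3 applies to every constant stepsize $\eta\le\min\{\beta/U,\eta_\sigma\}$. The largest of them reaches accuracy $\epsilon$ with*
$$T=\mathcal O\Big(\frac{UD^2}{\beta\epsilon}+T_\sigma\Big).$$

*(b) With $V=G$, Theorem 4.3 applies to the linear warm-up*
$$\eta_t=\min\Big\{\frac{\beta^2\,t}{64LD^2},\ \frac{\beta}{2(G+\sigma_*)},\ \eta_\sigma\Big\}.$$
*This schedule reaches accuracy $\epsilon$ with*
$$T=\mathcal O\Big(\lambda^2\ell(6G)D^2\Big[\frac{1+\sigma_*/G}{\epsilon}+\frac{\sqrt L}{G\sqrt\epsilon}\Big]+T_\sigma\Big).$$

If $\sigma_*=0$ and $\epsilon\le G^2/L$, part (b) gives $\widetilde{\mathcal O}(\ell(6G)D^2/\epsilon)$ epochs for every order. This is the bound for GD, up to logarithms and the constant inside $\ell$.

Compared with Theorem 4.11 of He et al. (2025), the corollary removes the variance assumption, the restriction $p<2$, the factor $n^{p/2}$ and the polynomial dependence on $1/\delta$. Compared with their Theorem 4.12, it needs no bound over a sublevel set.

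#### 4.1.2 Lower Bound for Non-increasing Stepsizes

The next theorem shows that the initial slowdown is necessary. It uses $S$ and $\bar\eta$ from (1), and is proved in Appendix A.3.

**Theorem 4.5.** *Fix any $\ell$ and $G>0$. Let $D\ge200G/\ell(0)$ and $0<\epsilon\le10^{-6}GD\,\ell(0)/\ell(G)$. There is an instance with $n=2$ and $d=4$ in which $F,f_1,f_2$ are convex and $\ell$-smooth, $\sigma_*=0$, $\|w_0-w_*\|\le D$ and $\|\nabla f_i(w_0)\|\le G$, and in which the following holds for every sequence of permutations.*

*(a) With any constant stepsize $\eta\ge3000\bar\eta$, the run breaks down or $\|w_t\|\to\infty$.*

*(b) With any non-increasing stepsizes, if $\Delta_T\le\epsilon$ and $\max_{t\le T}\|w_t-w_*\|\le2D$, then*
$$T\ge\frac{10^{-6}D^2}{\bar\eta\,\epsilon}.$$
*The distance hypothesis is unnecessary if the stepsize is constant or if $\int_0^\infty du/\ell(u)\le D/2$.*

Parts (a) and (b) extend to every $n\ge2$ under Assumptions 4.1 and 4.2. Indeed, the components $\frac n2f_1,\frac n2f_2,0,\dots,0$ give the same $F$ and the same epoch iterates. The bounds are nearly tight.

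**Corollary 4.6.** *Let Assumptions 4.1 and 4.2 hold with $\sigma_*=0$ and $S\ge G$. Put $\chi=\ell(6G)/\ell(0)$ and $\bar\lambda=\log_2(2n\sqrt\chi\,S/G)$. Every constant stepsize*
$$\eta\le\frac{10^{-6}\,\bar\eta}{\chi^{3/2}\bar\lambda^3}$$
*gives $\|w_T-w_*\|\le2D$ and $\min_{t\le T}\Delta_t\le4D^2/(\eta T)$, for all $T$ and every scheme.*

The factor $\chi$ does not depend on $D$ or $n$. For $\ell(u)=1+u^p$ and $G=1$, the threshold $\bar\eta$ has order $D^{-p/2}$ if $p<1$, order $D^{-1/2}\ln D$ if $p=1$, and order $D^{-1/2}$ if $p>1$. This gives the table in Section 1. The penalty stops growing at $p=1$, and nothing changes at $p=2$. Even an exponential $\ell$ costs only $\sqrt D$.

#### 4.1.3 Strongly Convex Case

**Theorem 4.7.** *Let Assumptions 4.1 and 4.2 hold, and let $F$ be $\mu$-strongly convex. Take a constant stepsize $\eta\le\beta/U$. Set $N=4/(\mu\eta)$ for an arbitrary scheme and $N=4/(n\mu\eta)+\ln(T/\delta)$ for random reshuffling. If $12\Lambda\sigma_*^2N\eta^3\le D^2$, then*
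$$\Delta_T\le4\Lambda D^2(1+\mu\eta/4)^{-T}+48\Lambda^2\sigma_*^2N\eta^3,$$
*surely in the first case and with probability at least $1-\delta$ in the second.*

Taking $\eta=\widetilde\Theta(1/(\mu T))$ gives $\widetilde{\mathcal O}(n\epsilon^{-1/2})$ and $\widetilde{\mathcal O}(\sqrt n\,\epsilon^{-1/2})$ gradient evaluations to leading order, for every $\ell$.

### 4.2 Proof Sketch and Technical Novelty

He et al. (2025) bound the gradient through the function value. That step requires a sub-quadratic $\ell$, and we replace it by an induction with three parts.

First, when the component forces are bounded, an epoch is an inexact proximal step (Lemmas A.3 and A.4). Related one-epoch inequalities appear in Liu and Zhou (2024). The comparison with a path of frozen gradients follows Mishchenko et al. (2020), and the dyadic splitting of prefixes is the Rademacher–Menshov device.

Second, inexact proximal steps almost preserve a gradient bound (Lemma A.5). The errors accumulate, so we cannot compare the run with a single exact trajectory. We restart the exact method at times that approach the present geometrically. Each restart increases the squared gradient norm by an amount inversely proportional to the block length, and these amounts form a geometric series. The ingredients are a discrete form of the regularizing estimate for convex gradient flows (Brézis, 1973) and the suffix-averaging argument of Shamir and Zhang (2013).

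Third, at a point with gradient norm $a$, the cancelling forces are at most $\sigma_*+\mathcal O(\sqrt{\ell(2a)aD})$ (Lemma A.2). The segment from that point to $w_*$ may cross steep regions, so we use a path that is nearly straight in gradient space. Since $a$ decays like $D/\tau_t$, the admissible stepsize grows like $\sqrt{\tau_t}$, which is linear in $t$.

### 4.3 Limitations and Future Works

- The two sides of the threshold differ by a factor $\mathcal O(\chi^{3/2}\bar\lambda^3)$. We have not optimized constants or run experiments.
- When $\int_0^\infty du/\ell(u)>D/2$, Theorem 4.5 does not exclude a decreasing schedule that travels far away and then returns.
- In the Lipschitz case, Liu (2026) gains a factor of up to $n$ in the $1/\epsilon$ term of random reshuffling. We do not know the corresponding gain for many individually $\ell$-smooth components.
- Our schedules use bounds on $G$, $D$ and $\sigma_*$. Theorem 4.7 needs convex components, which the strongly convex theorems of He et al. (2025) do not.

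## 5 Conclusion

On convex problems, shuffling needs neither sub-quadratic growth nor a variance bound. Its difficulty comes from component gradients that grow during the run and cancel in the sum. They set the stability threshold (1) and make non-increasing schedules polynomially slower than GD. They also decay at a predictable rate, so a linear warm-up removes the loss up to logarithms.

## A Appendix

### A.1 Lemmas

Assumptions 4.1 and 4.2 are in force. Put $c=10^{-4}$, $\rho=V/\Lambda$ and $K=\lceil\log_2n\rceil$. Then $\beta=c\rho/\lambda^2$, $\lambda\ge1$, $K\le2\lambda$ and $L\le\Lambda$.

Let $B_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$ and $B=B_F$. For $I\subseteq[n]$, let $F_I=\frac1n\sum_{i\in I}f_i$. Both $F_I$ and $F-F_I$ are convex, so $0\le B_{F_I}\le B$.

On families of vectors $a=(a_1,\dots,a_n)$ we use the norm
$$|a|=\max_{I\subseteq[n]}\Big\|\frac1n\sum_{i\in I}a_i\Big\|.$$
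Write $g(w)=(\nabla f_i(w))_{i\in[n]}$ and $g^*=g(w_*)$, so that $|g^*|\le\sigma_*$.

Call $y$ *$(M,r)$-regular* if $y+u\in\Omega$ and $B(y+u,y)\le M\|u\|^2/2$ whenever $\|u\|\le r$. By Definition 2.1 with $C=2V$, every $y$ with $\|\nabla F(y)\|\le4V$ is $(\Lambda,\rho)$-regular.

Definition 2.1 also forces $\|\nabla F\|\to\infty$ at the boundary of $\Omega$. The closure of $F$ is therefore essentially smooth, and has no subgradients outside $\Omega$ (Rockafellar, 1970, Theorem 26.1). Minimizing this closure plus a quadratic shows that $\nabla F(x)+\alpha x=b$ has a unique solution in $\Omega$ for all $\alpha>0$ and $b\in\mathbb R^d$.

The first two lemmas control the component forces.

**Lemma A.1.** *If $y$ is $(M,r)$-regular, $x\in\Omega$ and $0<s\le r$, then $|g(y)-g(x)|\le B(y,x)/s+Ms/2$.*

*Proof.* For $\|u\|=s$,
$$0\le B_{F_I}(y+u,x)=B_{F_I}(y,x)+\langle\nabla F_I(y)-\nabla F_I(x),u\rangle+B_{F_I}(y+u,y).$$
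Bound $B_{F_I}$ by $B$ and minimize the inner product over $u$. ∎

**Lemma A.2.** *If $a>0$ and $\|\nabla F(v)\|\le a$, then*
$$|g(v)-g^*|^2\le2\ell(2a)\langle\nabla F(v),v-w_*\rangle,\qquad F(v)-F(w_*)\le2\ell(2a)\|v-w_*\|^2.$$

*Proof.* Translate so that $w_*=0$, and assume $v\ne0$. Put $u=\nabla F(v)$, $W=\langle u,v\rangle$ and $M=\ell(2a)$. For $\alpha>0$ and $\theta\in[0,1]$, let $x_\theta$ solve
$$\nabla F(x_\theta)+\alpha x_\theta=\theta(u+\alpha v).$$
Then $x_0=0$ and $x_1=v$. Monotonicity of $\nabla F$ gives
$$\begin{aligned}0&\le(1-\theta)\langle\nabla F(x_\theta),x_\theta\rangle+\theta\langle\nabla F(x_\theta)-u,x_\theta-v\rangle\\&=\langle\nabla F(x_\theta)-\theta u,x_\theta-\theta v\rangle+\theta(1-\theta)W.\end{aligned}$$
Since $\nabla F(x_\theta)-\theta u=-\alpha(x_\theta-\theta v)$, we get $\|\nabla F(x_\theta)-\theta u\|^2\le\alpha W/4$. For small $\alpha$, every $x_\theta$ thus has gradient norm at most $3a/2$ and is $(M,a/(4M))$-regular.

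Let $W'=W+\alpha\|v\|^2$ and $y_k=x_{k/m}$ for $0\le k\le m$. Then
$$B(y_k,y_{k-1})\le\langle\nabla F(y_k)-\nabla F(y_{k-1}),y_k-y_{k-1}\rangle\le\tfrac1m\langle u+\alpha v,y_k-y_{k-1}\rangle,$$
and the right-hand sides sum to $W'/m$. For large $m$, Lemma A.1 applies to each consecutive pair with $s=\sqrt{2W'/M}/m$. Summing gives $|g(v)-g^*|\le\sqrt{2MW'}$. Letting $\alpha\to0$ proves the first claim.

Taking $I=[n]$ gives $\|u\|^2\le2M\|u\|\|v\|$. Hence $F(v)-F(0)\le W\le2M\|v\|^2$. ∎

The next two lemmas concern one epoch with stepsize $\eta=n\gamma$ and permutation $\pi$, started at a $(\Lambda,\rho)$-regular point $y$. The functions $\psi_i(u)=B_{f_i}(y+u,y)$ are convex and nonnegative, they vanish at $0$, and
$$\frac1n\sum_i\psi_i(u)\le\frac\Lambda2\|u\|^2\qquad(\|u\|\le\rho).\tag{3}$$
For a family $a$, define
$$Q(a)=\frac1n\sum_{j=1}^n\psi_{\pi_j}\Big(-\gamma\sum_{i<j}a_{\pi_i}\Big).$$
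This is a convex function of $a$.

**Lemma A.3.** *Let $s=(\frac1n\sum_i\|a_i\|^2)^{1/2}$.*

*(i) If $K\eta|a|\le\rho$, then $Q(a)\le2\Lambda K^2\eta^2|a|^2$.*

*(ii) If $\eta s\le\rho$, then $Q(a)\le\Lambda\eta^2s^2/2$.*

*(iii) If $\eta s\le\rho$, $\sum_ia_i=0$ and $\pi$ is uniform, then $\mathbb E\,Q(a)\le\Lambda\eta^2s^2/(4n)$.*

*Proof.* (i) Consider the dyadic intervals $P\subseteq[n]$ of lengths $1,2,\dots,2^{K-1}$. Put $u_P=-\gamma\sum_{i\in P}a_{\pi_i}$, so $\|u_P\|\le\eta|a|$. Each proper prefix of $[n]$ is a disjoint union of at most $K$ such intervals. By convexity and nonnegativity, the $j$th term of $Q(a)$ is at most $\frac1K\sum_P\psi_{\pi_j}(Ku_P)$, where the sum is over all the intervals. Thus (3) gives
$$Q(a)\le\frac{\Lambda K}2\sum_P\|u_P\|^2.$$
Intervals of one length are disjoint. Summing over them with independent random signs gives $\sum\|u_P\|^2=\mathbb E\|\sum\pm u_P\|^2\le(2\eta|a|)^2$. There are $K$ lengths, which proves (i).

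(ii) For $a_i\ne0$, put $u_i=-\eta s\,a_i/\|a_i\|$ and $p_i=\|a_i\|/(ns)$. Then $p_iu_i=-\gamma a_i$ and $\sum p_i\le1$. The $j$th term is therefore at most $\sum_ip_i\psi_{\pi_j}(u_i)$. Apply (3).

(iii) Given the first $k$ indices, $\pi_{k+1}$ is uniform on the other $n-k$. By nonnegativity and (3), term $k+1$ has expectation at most
$$\frac n{n-k}\cdot\frac{\Lambda\gamma^2}2\,\mathbb E\Big\|\sum_{i\le k}a_{\pi_i}\Big\|^2.$$
Since $\mathbb E\langle a_{\pi_i},a_{\pi_j}\rangle=-s^2/(n-1)$ for $i\ne j$, the last expectation equals $k(n-k)s^2/(n-1)$. Average over $k=0,\dots,n-1$. ∎

**Lemma A.4.** *Suppose that $\eta\Lambda\le1/4$ and $\eta|g(y)|\le\rho/4$, and that $Q:=Q(2g(y))$ satisfies $\eta Q\le\rho^2/16$. Then all iterates of the epoch lie within $\rho/2$ of $y$. Write the last one as $y^+=y-\eta d$. Then $\eta\|d-\nabla F(y)\|^2\le Q$, and for all $z\in\Omega$,*
$$F(z)\ge F(y^+)+\langle d,z-y^+\rangle-3Q-\tfrac\eta2\|d\|^2.\tag{4}$$

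*Proof.* Relabel so that $\pi$ is the identity, and write the iterates as $y+u_j$. Put
$$\zeta_j=-\gamma\sum_{i\le j}\nabla f_i(y),\qquad e_j=\nabla\psi_j(u_{j-1}),\qquad E_j=\sum_{i\le j}e_i.$$
Then $u_j=\zeta_j-\gamma E_j$ and $\|\zeta_j\|\le\rho/4$.

Assume inductively that $\|u_{j-1}\|\le\rho/2$ for $j\le k$. Let $b_j=\langle e_j,u_{j-1}\rangle-\psi_j(u_{j-1})$. Convexity gives
$$\langle e_j,u\rangle\le\psi_j(u)+b_j\qquad(y+u\in\Omega).\tag{5}$$
For $\|u\|\le\rho/2$ we also have $\langle e_j,u\rangle\le\psi_j(u_{j-1}+u)\le n\Lambda\rho^2/2$, so $\|e_j\|\le n\Lambda\rho$. We may therefore take $u=e_j/(n\Lambda)$ in (5) and (3). This gives $b_j\ge\|e_j\|^2/(2n\Lambda)$, and hence $\gamma\|e_j\|^2/2\le b_j/4$.

Using (5) with $u=2\zeta_{j-1}$,
$$\begin{aligned}b_j&\le\langle e_j,\zeta_{j-1}\rangle-\gamma\langle e_j,E_{j-1}\rangle\\&\le\tfrac12\psi_j(2\zeta_{j-1})+\tfrac12b_j-\tfrac\gamma2\big(\|E_j\|^2-\|E_{j-1}\|^2-\|e_j\|^2\big).\end{aligned}$$
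Summing over $j\le k$ yields
$$\frac14\sum_{j\le k}b_j+\frac\gamma2\|E_k\|^2\le\frac{nQ}2.$$
Thus $\|u_k\|\le\rho/4+\sqrt{\eta Q}\le\rho/2$, which closes the induction.

At $k=n$, with $e=E_n/n=d-\nabla F(y)$, we obtain $\eta\|e\|^2\le Q$ and $\frac1n\sum b_j\le2Q$. Averaging (5) at $u=z-y$ gives
$$F(z)\ge F(y)+\langle d,z-y\rangle-2Q.$$
Regularity gives $F(y)\ge F(y^+)+\eta\langle d-e,d\rangle-\Lambda\eta^2\|d\|^2/2$. Combine the two inequalities and use $\eta\langle e,d\rangle\le Q+\eta\|d\|^2/4$ to get (4). ∎

The following lemma replaces the gradient monotonicity of GD.

**Lemma A.5.** *Let $w_0,\dots,w_t\in\Omega$ with $w_k=w_{k-1}-\eta_kd_k$. Suppose that for some $\omega>0$,*
$$F(z)\ge F(w_k)+\langle d_k,z-w_k\rangle-\omega\qquad(z\in\Omega,\ 1\le k\le t).\tag{6}$$
*Let $\Gamma\ge G_t$ and $H=16\omega/\Gamma^2$. Assume that $H\ge2\max_k\eta_k$, and that $\Gamma\ge G$ or $\tau_t\ge2H$. Then there is $v\in\Omega$ with*
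$$\|\nabla F(v)\|\le2\Gamma,\qquad\|v-w_*\|\le\max_{k<t}\|w_k-w_*\|,\qquad B(w_t,v)\le\omega\Big(224+\ln\frac H{\eta_t}\Big).$$

*Proof.* **Exact trajectories.** Starting from any $y_a\in\Omega$, define $y_k=y_{k-1}-\eta_k\nabla F(y_k)$ for $a<k\le b$. Put $u_k=\nabla F(y_k)$ and $l=\tau_b-\tau_a$.

Monotonicity gives $\langle u_{k-1}-u_k,u_k\rangle\ge0$ and $\langle u_k,y_k-w_*\rangle\ge0$. Hence $\|u_k\|$ and $\|y_k-w_*\|$ are non-increasing.

By (6) and convexity, $\langle d_k-u_k,w_k-y_k\rangle\ge-\omega$. Expanding the square of $w_{k-1}-y_{k-1}=w_k-y_k+\eta_k(d_k-u_k)$ and summing gives
$$\|w_b-y_b\|^2\le\|w_a-y_a\|^2+2\omega l.\tag{7}$$

For $z\in\Omega$, convexity gives
$$2\eta_k(F(y_k)-F(z))+\eta_k^2\|u_k\|^2\le\|y_{k-1}-z\|^2-\|y_k-z\|^2.$$
It also gives $F(y_{k-1})\ge F(y_k)+\eta_k\|u_k\|^2$, so $F(y_k)\ge F(y_b)+(\tau_b-\tau_k)\|u_b\|^2$. Sum over $k$ and use $\sum_k[2\eta_k(\tau_b-\tau_k)+\eta_k^2]=l^2$ to obtain
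$$l^2\|u_b\|^2\le\|y_a-z\|^2-\|y_b-z\|^2+2l(F(z)-F(y_b)).$$
Since $F(z)-F(y_b)\le\|\nabla F(z)\|\|y_b-z\|$, it follows that
$$\|u_b\|^2\le\|\nabla F(z)\|^2+\|y_a-z\|^2/l^2.\tag{8}$$

**Restarts.** Write $\tau=\tau_t$, and suppose first that $\tau\ge2H$. Choose $J\ge1$ with $H\le2^{-J}\tau<2H$. For $0\le j\le J$, let $s_j$ be the last index with $\tau_{s_j}\le(1-2^{-j})\tau$. All steps are at most $H/2$, so for $1\le j\le J$,
$$l_j:=\tau_{s_j}-\tau_{s_{j-1}}\in\big[\tfrac122^{-j}\tau,\ \tfrac322^{-j}\tau\big].$$
Let $v_j$ be the point at index $s_j$ of the exact trajectory started from $w_{s_{j-1}}$.

By monotonicity of the gradient norm and (8) with $z=w_*$, we have $\|\nabla F(v_1)\|\le\min\{G,4D/\tau\}\le\Gamma$. By (7), and (8) with $z=v_j$,
$$\|\nabla F(v_{j+1})\|^2-\|\nabla F(v_j)\|^2\le\frac{2\omega l_j}{l_{j+1}^2}\le\frac{48\,\omega\,2^j}{\tau}.$$
These increments sum to at most $48\omega/H=3\Gamma^2$. Thus $v=v_J$ has the first two properties.

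Put $s=s_J$ and $l=\tau-\tau_s$. Then $2^{-J}\tau\le l\le\frac322^{-J}\tau$, and (7) gives
$$l\le3H,\qquad\|w_s-v\|^2\le2\omega l_J\le\min\{3\omega l,\,6\omega H\}.\tag{9}$$
If instead $\tau<2H$, then $\Gamma\ge G$. The same conclusions then hold with $v=w_0$, $s=0$ and $l=\tau$.

**The last window.** Run the exact trajectory from $v$ over the indices $s<k\le t$. It moves at most $2\Gamma l$. By (7) and (9),
$$\|w_t-v\|\le\sqrt{12\omega H}+6\Gamma H\le110\,\omega/\Gamma.$$

For $s\le a<t$, let $A_a=(\tau-\tau_a)^{-1}\sum_{k=a+1}^t\eta_kF(w_k)$. Multiplying (6) by $\eta_k$ and summing gives
$$A_a\le F(z)+\frac{\|w_a-z\|^2}{2(\tau-\tau_a)}+\omega.$$
Taking $a=s$ and $z=v$ gives $A_s\le F(v)+\frac52\omega$. Taking $z=w_a$ gives $F(w_a)\ge A_a-\omega$. Therefore, for $s<a<t$,
$$A_a-A_{a-1}\le\frac{\omega\eta_a}{\tau-\tau_{a-1}}\le\omega\ln\frac{\tau-\tau_{a-1}}{\tau-\tau_a}.$$
Since $A_{t-1}=F(w_t)$ and $l\le3H$, we get $F(w_t)-F(v)\le\omega(4+\ln(H/\eta_t))$. Adding $\|\nabla F(v)\|\|w_t-v\|\le220\omega$ proves the last property. ∎

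We now combine these lemmas. Put $\eta_0=\eta_1$ and $P_t=\|w_t-w_*\|^2+\eta_t\Delta_t$.

**Lemma A.6.** *Assume (2). The following holds for every $t\le T$, up to and including the first index at which $\|w_t-w_*\|>2D$. The iterates of epoch $t$ lie in $\Omega$, and*
$$\|\nabla F(w_t)\|\le3V,\qquad|g(w_t)-g^*|\le4V+3\sqrt{LG_tD}.\tag{10}$$
*Moreover $P_0\le2D^2$, and for $t\ge1$,*
$$P_t+\eta_t\Delta_t\le P_{t-1}+X_t,\tag{11}$$
*where $X_t=3\eta_tQ(4g^*)$ and $Q(\cdot)$ refers to epoch $t$.*

*Proof.* Condition (2) gives $\eta_t\Lambda\le c$. Lemma A.2 with $a=2G$ gives (10) at $t=0$, and also $P_0\le2D^2$.

Let $t\ge1$ and assume the claims for smaller indices. Write $y=w_{t-1}$, $\eta=\eta_t$ and $\hat U=U_{t-1}$. By (10), both $|g(y)|$ and $m:=|g(y)-g^*|$ are at most $4\hat U$. By (2),
$$K\eta\hat U\le2c\rho,\qquad K^2\Lambda\eta\hat U\le4cV.$$
The first inequality verifies the radius conditions in every use of Lemmas A.3 and A.4 below.

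**The epoch.** Lemma A.3(i) gives
$$Q:=Q(2g(y))\le128\Lambda K^2\eta^2\hat U^2\le512c\,\eta\hat UV.$$
In particular $\eta Q\le512c^3\rho^2$, so Lemma A.4 applies. It gives $\|w_t-y\|\le\rho/2$. Hence $\|\nabla F(w_t)\|\le4V$, and $w_t$ is $(\Lambda,\rho)$-regular. The error term in (4) is at most
$$4Q+\eta\|\nabla F(y)\|^2\le10\eta\hat UV.$$
The same bound holds in the earlier epochs. So (6) holds with $\omega=10V\max_{k\le t}\eta_kU_{k-1}$, which satisfies
$$10\eta V^2\le\omega\le10V\min\{\beta,\eta U\}.$$

**Proof of (10).** Take $\Gamma=\min\{G,\max\{4D/\tau_t,\,V^2/(LD)\}\}$. Then $\Gamma\ge G_t$ and $H=16\omega/\Gamma^2\ge160\eta$. If $\Gamma<G$, then $\Gamma^2\ge4V^2/(L\tau_t)$, so $H\le40c\,\tau_t$. Hence Lemma A.5 applies and gives a point $v$.

Since $LD\le U^2/G$, we have $\Gamma\ge G^3/U^2$, and so $H/\eta\le160(U/G)^6$. It follows that
$$B(w_t,v)\le10V\beta\cdot234\lambda\le\rho V/2.$$
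Lemma A.1 with $s=\rho$ now gives $|g(w_t)-g(v)|\le V$. In particular $\|\nabla F(w_t)\|\le2G+V\le3V$. Lemma A.2 with $a=2G$ gives
$$|g(v)-g^*|\le\sqrt{8L\Gamma D}\le3\big(\sqrt{LG_tD}+V\big).$$
Together these prove (10).

**Proof of (11).** Inequality (4) at $z=w_*$ reads
$$\|w_t-w_*\|^2+2\eta\Delta_t\le\|y-w_*\|^2+6\eta Q.$$
By convexity, $6Q\le3Q(4g^*)+3Q(4(g(y)-g^*))$. If $m>0$, apply Lemma A.1 with $x=w_*$ and $s=\rho m/(4\hat U)$. This gives $m^2\le8\hat U\Delta_{t-1}/\rho$. Lemma A.3(i) then yields
$$3Q(4(g(y)-g^*))\le96\Lambda K^2\eta^2m^2\le3072c^2\Delta_{t-1}\le\Delta_{t-1}/2.$$
Since $\eta_t/2\le\eta_{t-1}$, inequality (11) follows. ∎

### A.2 Proofs of the Upper Bounds

Set $X_t=0$ after the first index at which $\|w_t-w_*\|>2D$, and put $b=24\Lambda\sigma_*^2\eta_T^3$. Lemma A.3(ii) gives $0\le X_t\le b$. Under random reshuffling, Lemma A.3(iii) bounds the mean of $X_t$, given the earlier permutations, by $b/(2n)$.

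Suppose $b>0$, and fix weights $a_t\in[0,1]$. By convexity of the exponential, the conditional mean of $e^{a_tX_t/b}$ is at most $1+(e^{a_t}-1)/(2n)\le e^{a_t/n}$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_ta_tX_t\le b\Big(\frac1n\sum_ta_t+\ln\frac1\delta\Big).\tag{12}$$
This is trivially true when $b=0$.

**Proof for Theorem 4.3.** We have $\sum_{t\le T}X_t\le bN\le2D^2$, either surely or by (12). Summing (11) gives
$$P_t+\sum_{k=1}^t\eta_k\Delta_k\le4D^2$$
up to and including the first index with $\|w_t-w_*\|>2D$. Since $P_t\ge\|w_t-w_*\|^2$, there is no such index. All claims now follow from this inequality and Lemma A.6. ∎

**Proof for Corollary 4.4.** Part (a) follows from $U_t\le U$ by solving $4D^2/(\eta T)\le\epsilon$ for $T$. The constraint $\eta\le\eta_\sigma$ produces the term $T_\sigma$.

For (b), put $\kappa=\beta^2/(64LD^2)$. The only condition left to check is $\eta_{t+1}\sqrt{LG_tD}\le\beta/2$. Let $t\ge1$. For $k\le t$ we have $\eta_k\ge k\eta_{t+1}/(t+1)$, so
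$$\tau_t\ge\frac{t\,\eta_{t+1}}2\ge\frac{\eta_{t+1}^2}{4\kappa}.$$
Therefore $\eta_{t+1}\sqrt{LG_tD}\le4D\sqrt{L\kappa}=\beta/2$.

Now let $t=0$. If $G\ge LD$, then $\eta_1\sqrt{LGD}\le\eta_1G\le\beta/2$. Otherwise $\beta\le G/L\le D$, and $\eta_1\sqrt{LGD}\le\kappa LD\le\beta/2$.

Finally, $\tau_T\ge T\eta_T/2$. Solving $8D^2/(T\eta_T)\le\epsilon$ for each of the three terms defining $\eta_T$ gives the complexity. ∎

**Proof for Corollary 4.6.** Choose $V\in[G,S]$ to maximize $V/\ell(6V)$, and call the maximum $M$. Then $U\le2\sqrt\chi\,S$, $\lambda\le\bar\lambda$ and $G/\ell(0)\le\chi M$. Moreover,
$$S\bar\eta\le\frac{6G}{\ell(0)}+\int_G^S\frac{6\,ds}{\ell(6s)}\le6M\Big(\chi+\ln\frac SG\Big)\le12\chi\bar\lambda M.$$
Hence $\beta/U\ge c\,\bar\eta/(24\chi^{3/2}\bar\lambda^3)$, and Corollary 4.4(a) applies. ∎

**Proof for Theorem 4.7.** Strong convexity gives $\Delta_t\ge\frac\mu2\|w_t-w_*\|^2$, and $\mu\eta\le\Lambda\eta\le1$. Thus $\eta\Delta_t\ge\mu\eta P_t/4$. With $q=(1+\mu\eta/4)^{-1}$, inequality (11) gives
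$$P_t\le2D^2q^t+\sum_{k\le t}q^{t-k+1}X_k.$$
The weights sum to at most $4/(\mu\eta)$. So the last sum is at most $bN\le2D^2$ for all $t\le T$, either surely or by (12) with $\delta/T$ and a union bound. As before, the iterates never leave the ball of radius $2D$. Lemma A.2 with $a=3V$ gives $\Delta_T\le2\Lambda P_T$, which is the claim. ∎

### A.3 Proof of the Lower Bound

**Proof for Theorem 4.5.** Notation introduced here is local to this proof.

**The instance.** Put
$$L_0=\ell(0),\quad a=\frac{L_0}8,\quad\mu=\frac GD,\quad\theta=\sqrt{\frac\mu a},\quad\nu=\frac{32\epsilon}{D^2},\quad Z=\frac D2.$$
The hypotheses give $\theta\le1/5$ and $\nu\le\mu/32$.

Let $R(u)=4\int_0^{u/2}ds/\ell(s)$, and let $R_\infty\in(0,\infty]$ be its limit as $u\to\infty$. Define $h$ on $(-\infty,R_\infty)$ by $h=0$ on $(-\infty,0]$ and $h'=R^{-1}$ on $[0,R_\infty)$. For $s>0$ we have $h''(s)=\frac12\ell(h'(s)/2)$. Consequently $h'(s)/s$ is non-decreasing and at least $L_0/2$. Also $h'(s)\to\infty$ as $s\to R_\infty$.

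The two components, with domains $\{\pm y<R_\infty\}$, are
$$f_\pm(x,y,z,q)=\frac a2(\theta x\pm y)_+^2+\frac\mu2(x-z)^2+\frac\nu2q^2+h(\pm y).$$
They are convex and nonnegative, and both vanish at $w_*=0$. At $w_0=(0,0,Z,Z)$ we have $\|w_0\|\le D$ and $\|\nabla f_\pm(w_0)\|\le\sqrt3\,\mu Z\le G$.

To check smoothness, let $\varphi$ be $f_+$, $f_-$ or $F$. The terms not involving $h$ have Hessian norm at most $4a=L_0/2$. Their contribution to $\partial_y\varphi$ never has sign opposite to that of the $h$ terms. Hence
$$\|\nabla f_\pm\|\ge h'(\pm y),\qquad\|\nabla F\|\ge h'(|y|)/2.$$
It follows that $\|\nabla^2\varphi\|\le\ell(\|\nabla\varphi\|)$ off finitely many hyperplanes. Since $\nabla\varphi$ is continuous, $u=\|\nabla\varphi\|$ satisfies $u'\le\ell(u)$ almost everywhere along any unit-speed segment. So $u$ needs length at least $C/\ell(u(0)+C)$ to rise by $C$, and it tends to infinity at the boundary of the domain. This verifies Definition 2.1.

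A step on $f_s$, for $s\in\{+1,-1\}$, with size $\gamma=\eta_t/2$ reads
$$\begin{aligned}x'&=x+\gamma\mu\,[z-x-(x+sy/\theta)_+],&z'&=z-\gamma\mu(z-x),\\y'&=y-s\gamma\,[a(\theta x+sy)_++h'(sy)],&q'&=(1-\gamma\nu)q.\end{aligned}$$
Define
$$\gamma_0=\min\{1500\bar\eta,\,6/L_0\},\qquad y_0=\frac{\gamma_0a\theta Z}{64}=\frac{\gamma_0S}{128\sqrt8}.$$
Call a step *large* if $\gamma\ge\gamma_0$, and call a sum of step sizes their *mass*. Since $6\bar\eta\le\gamma_0\le1/a$ and $S\bar\eta\ge G/\ell(G)$,
$$\frac{G}{61\,\ell(G)}\le y_0\le\frac{\theta Z}{64}.\tag{13}$$

**Once $|y|\ge y_0$, large steps make it grow.** We claim that $\gamma_0h'(r)\ge3r$ for $y_0\le r<R_\infty$. If $\gamma_0=6/L_0$, this follows from $h'(r)\ge L_0r/2$. Otherwise $y_0\ge4S\bar\eta\ge R(S)$, so $h'(y_0)\ge S\ge3y_0/\gamma_0$. The claim then follows because $h'(r)/r$ is non-decreasing.

Suppose $|y|\ge y_0$. A step with $sy<0$, of any size, keeps the sign of $y$ and does not decrease $|y|$. A large step with $sy>0$ either breaks down or gives
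$$|y'|\ge\gamma h'(|y|)-|y|\ge|y|+\tfrac13\gamma h'(|y|)\ge|y|+\gamma L_0y_0/6.$$
Each epoch uses both signs, so it contains a step with $sy>0$. Thus a completed epoch of large steps that starts with $|y|\ge y_0$ increases $|y|$ by at least
$$\eta_tL_0y_0/12.\tag{14}$$

**Large steps reach $|y|\ge y_0$.** Let $m$ be $\mu$ times the mass used so far. As long as all earlier states satisfy $|y|<y_0$ and $x<Z/16$, we claim that
$$x\ge mZ/2,\qquad(1-m)Z\le z\le Z.$$
This holds initially. Suppose it holds at a state with $|y|<y_0$ and $x<Z/16$. Then $m<1/8$ and $z\ge7Z/8$. By (13),
$$x'-x\ge\gamma\mu Z\big(\tfrac78-\tfrac18-\tfrac1{64}\big)\ge\gamma\mu Z/2,\qquad0\le z-z'\le\gamma\mu Z,$$
which proves the claim.

Let $\gamma_1$ be the first and largest step size. By the claim, a state with $|y|\ge y_0$ or $x\ge Z/16$ occurs within mass $1/(8\mu)+\gamma_1$. If $x\ge Z/16$ and $|y|<y_0$, the next large step, of either sign, gives
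$$|y'-y|\ge\gamma_0a\theta Z\big(\tfrac1{16}-\tfrac1{64}\big)=3y_0,$$
so $|y'|\ge y_0$. Hence, if the steps remain large, some epoch ends with $|y|\ge y_0$ within mass $1/(8\mu)+3\gamma_1$. Together with (14), this proves (a).

**Proof of (b).** Suppose that $\Delta_T\le\epsilon$ and $T<10^{-6}D^2/(\bar\eta\epsilon)$. Then $|q|\le Z/2$ at $w_T$. Since $\prod|1-\gamma\nu|\ge1-\nu\sum\gamma$, the total mass is at least $1/(2\nu)$.

The steps that are not large have mass at most $3000\bar\eta T\le1/(4\nu)$. The large steps fill an initial segment of epochs, and so have mass at least $1/(4\nu)$. We show that one of these epochs ends with $|y|>2D$.

If $\gamma_1>1/\mu$, the first step gives $x=\gamma_1\mu Z$ and $y=0$. The second gives $|y|=\gamma_1^2a\theta\mu Z>Z/\theta>2D$.

If $\gamma_1\le1/\mu$, an epoch ends with $|y|\ge y_0$ within mass $4/\mu\le1/(8\nu)$. The remaining large epochs have mass at least $1/(8\nu)$. By (13), (14) and the bound on $\epsilon$, they raise $|y|$ to at least
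$$\frac{L_0y_0}{96\nu}\ge\frac{L_0GD^2}{3072\cdot61\,\ell(G)\,\epsilon}>2D.$$

In both cases the distance hypothesis is contradicted. It remains to treat the two cases in which that hypothesis is dropped.

If the stepsize is constant, all steps are large, so $|y|$ stays above $2D$. Then $\Delta_T\ge\frac12h(|y|)\ge L_0D^2/2>\epsilon$, a contradiction.

If $\int_0^\infty du/\ell(u)\le D/2$, then $R_\infty\le2D$, so the iterate with $|y|>2D$ lies outside $\operatorname{dom}F$. A step with $sy<0$ keeps it outside, and a step with $sy>0$ breaks down. So no later epoch is completed, which again contradicts $\Delta_T\le\epsilon$. ∎
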